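# Online Reinforcement Learning with Many Candidate State Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average reward reinforcement learning when the learner has $K$ candidate maps from histories to $S$ states, of which an unknown one yields a Markov decision process (MDP). The best known regret over $T$ steps grows as $\sqrt{KT}$, and this dependence on $K$ has been conjectured to be optimal. We prove the conjecture for $K\le T^{(S-1)/(S+1)}$, for every fixed $S\ge2$. We also show that it fails for much larger classes. By augmenting pairs of candidate states with the index of a randomized periodic clock, we obtain a periodic voting (PVOTE) algorithm whose regret grows as $T^{(S+1)/(S+2)}$ and only logarithmically in $K$. No algorithm can bring this exponent below $S/(S+1)$.

## I. Introduction

Regret guarantees in reinforcement learning (RL) usually assume that the learner sees a Markov state. If the resulting MDP has $S$ states, $A$ actions and diameter $D$, then UCRL2 has regret $\tilde O(DS\sqrt{AT})$, and regret $\Omega(\sqrt{DSAT})$ is unavoidable [1]. Raw observations are often not Markov, and a state must first be built from the history.

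The authors of [2] do this for periodic environments. They append the period index to the state, which makes the problem stationary, and they add a self-transition to remove the resulting periodicity. Their setting tells the learner which augmentation is correct. In general, the learner only has a list of $K$ possible representations [3]. Such lists can be exponentially long, so the dependence of the regret on $K$ is the central question.

The regret version of this problem was introduced in [4], with a bound of order $\sqrt K\,T^{2/3}$. The authors of [5] stated a bound of order $\sqrt{KT}$ and conjectured that the factor $\sqrt K$ is optimal. The authors of [6] noted a gap in that analysis and proposed UCB-MS, whose regret is $\tilde O(DS\sqrt{AKT})$ with high probability. Combination locks as in [7] force a polynomial dependence on $K$, but they need on the order of $\log K$ states. To our knowledge, for fixed $S$, $A$ and $D$ there was no lower bound polynomial in $K$, and no upper bound of the form $T^{1-c}\,\mathrm{polylog}(K)$ with $c>0$.

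Logarithmic dependence on $K$ is known under additional structure. The episodic results of [8], [9] use low rank, as when the law of the entire next observation depends only on the latent state and action. The authors of [10] learn a policy class in an episodic low-rank MDP, at a cost exponential in the rank. With exogenous noise, [11] assumes nearly deterministic latent dynamics, and [12] assumes a simulator that can revisit states. Our setting has a single trajectory, and the incorrect representations may evolve arbitrarily.

Our contributions are as follows:

- We prove a lower bound of order $\min\{\sqrt{KT},\,T^{S/(S+1)}/S\}$. It establishes the conjecture of [5] already with two states, three actions and diameter two.
- We propose PVOTE, whose regret is $\tilde O(DS^4A^4\,T^{(S+1)/(S+2)})$, where $K$ enters only through a logarithm. It appends a period index to the state, as in [2], using a randomized clock that the learner runs itself.
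- For fixed $S$, $A$ and $D$, we thereby determine the minimax regret up to logarithms when $K\le T^{(S-1)/(S+1)}$. For larger classes, our upper bound for $S$ states has the same exponent as our lower bound for $S+1$ states.

## II. Problem Formulation

At time $t$ the learner sees the history $h_t=(o_1,a_1,r_1,\dots,o_t)$ and chooses an action $a_t$ from a set $\mathcal A$ of size $A\ge2$. The environment then draws a reward $r_t\in[0,1]$ and an observation $o_{t+1}$ from a law that may depend on all of $(h_t,a_t)$. The number of possible observations is not restricted.

A *representation* maps histories to a set $\mathcal S$ of size $S\ge2$. The learner is given a class $\Phi$ of at most $K$ representations. An unknown $\phi^*\in\Phi$ is *Markov*: with $s_t=\phi^*(h_t)$, the law of $(r_t,s_{t+1})$ given $(h_t,a_t)$ depends only on $(s_t,a_t)$.

This defines an MDP $M$ on a set $\mathcal S^*\subseteq\mathcal S$, with mean rewards $r(s,a)$ and transition probabilities $p(\cdot|s,a)$. Its diameter is at most a known $D\ge1$, which means that some policy leads from any state to any other in expected time at most $D$. Let $\rho^*$ be the optimal average reward of $M$. For a known horizon $T\ge2$, the regret is

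$$\Delta=\sum_{t=1}^T(\rho^*-r_t).$$

The minimax regret is $\Delta^*=\sup_\Phi\inf_{\text{learner}}\sup_{\text{environment}}\mathbb E[\Delta]$.

We equip the learner with a period index $n_t\in\{0,1,\dots,S\}$, starting from $n_0=0$. It is drawn after $h_t$ has been seen:

- If $n_{t-1}\in\{0,S\}$, step $t$ is called *free*. Then $n_t=1$ with probability $\tau$, and $n_t=0$ otherwise.
- If $1\le n_{t-1}<S$, then $n_t=n_{t-1}+1$.

Steps with $n_t=0$ are *voting* steps, and the others are *probing* steps. For an ordered pair $(\phi,\psi)$ of representations, the *augmented state* is $(\phi(h_t),\psi(h_t),n_t)$.

Two properties of this clock drive the analysis. As in the augmented MDP of [2], every transition out of layer $n\in\{1,\dots,S-1\}$ enters layer $n+1$. Because of the self-transition at index $0$, layer $1$ is a random sample of the histories at which the learner would otherwise vote.

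## III. The Proposed Algorithm

Earlier algorithms follow one representation until it fails, and so they pay for each representation separately. PVOTE only follows large groups. A *candidate* is a pair $m=(\phi,\pi)$ with $\phi\in\Phi$ and $\pi:\mathcal S\to\mathcal A$. It recommends the action $m(h)=\pi(\phi(h))$.

For a confidence level $\delta\in(0,1)$, we set

$$
\begin{aligned}
\ell&=\log\frac{(8A)^SKT^3}{\delta}, &\tau&=4A^4S^2\Big(\frac{\ell^3}{T}\Big)^{1/(S+2)},\\
\zeta&=A^{-S}/8, & W&=2A^{S+1},\\
\Theta&=4\ell\,(4AS^2)^{S-1}\tau^{-(S+1)},\quad & Z&=WD\big(3\sqrt{T\ell}+2\Theta/\zeta\big),\\
\varepsilon&=9S^2D\tau, & R&=11S^2D\tau T .
\end{aligned}
$$

We assume $\tau<1$. Otherwise the bound of Theorem 1 exceeds $T$ and holds for any learner.

### A. The voting subroutine

Fix a pair $(\phi,\psi)$. For $n\ge1$, the *cell* $c=(s,y,n,a)$ is the set of completed steps with augmented state $(s,y,n)$ and action $a$. For a nonempty cell and a set $U\subseteq\mathcal S$, let $\hat r(c)$ be the mean reward in $c$, and let $\hat p_\phi(U|c)$ be the fraction of $t\in c$ with $\phi(h_{t+1})\in U$. Put $\mathrm{rad}(c)=\sqrt{\ell/|c|}$. We use two tests.

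A representation $\phi$ is **plausible** if

$$\max\big\{|\hat r(c)-\hat r(c')|,\ |\hat p_\phi(U|c)-\hat p_\phi(U|c')|\big\}\le \mathrm{rad}(c)+\mathrm{rad}(c') \tag{1}$$

for every $\psi\in\Phi$, every $U$, and all nonempty cells $c,c'$ of $(\phi,\psi)$ that share their $\phi$-state and their action.

A candidate $m$ is **predictable** if, for every plausible $\psi$, there is a map $f:\mathcal S\to\mathcal A$ such that

$$\#\{\text{completed voting steps } t:\ m(h_t)\ne f(\psi(h_t))\}\le\Theta. \tag{2}$$

**Algorithm 1: Vote($\rho$), for a target $\rho\in[0,1]$**

Reset the clock and all statistics, and let $\mathcal V$ be the set of all candidates. Each *epoch* starts with the coalition $\mathcal C=\mathcal V$ and with scores $Y_m=0$. This also starts the first *episode* of the epoch. At each step $t$:

1. **Act.** Draw $n_t$. If $n_t\ge1$, play a uniformly random action. If $n_t=0$, play an action recommended by the largest number of members of $\mathcal C$, and remove from $\mathcal C$ those that recommended another action.
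2. **Score.** If $n_t=0$, put $\omega_t=|\mathcal V|/|\mathcal C|$ and add $\omega_t(\rho-\varepsilon-r_t)$ to $Y_m$ for every $m\in\mathcal C$.
3. **Test.** Update the statistics. Permanently flag each $m\in\mathcal V$ that is not predictable or has $Y_m>Z$. Remove flagged candidates from $\mathcal C$.
4. **Regroup.** If at least $\zeta|\mathcal V|$ members of $\mathcal V$ are flagged, delete them and start a new epoch, stopping if $\mathcal V$ is empty. Otherwise, if $|\mathcal C|<4\zeta|\mathcal V|$, start a new episode with $\mathcal C$ equal to the set of unflagged members of $\mathcal V$.

The clock and the statistics in (1) and (2) carry over between epochs. Before every vote we have $|\mathcal C|\ge4\zeta|\mathcal V|$, and hence $\omega_t\le A/(4\zeta)=W$.

Several ingredients come from earlier work. Comparing two hypotheses on their common refinement is the idea behind the tournament of [13]. Deleting a fixed fraction of hypotheses at a time follows the halving algorithm [14]. The scores are importance weighted as in [15].

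### B. Search over the target

The subroutine earns its target whenever $\rho\le\rho^*$. PVOTE locates $\rho^*$ by a noisy bisection.

**Algorithm 2: PVOTE** (halted after $T$ steps in total)

1. Set $\rho_-=0$ and $x=1$.
2. Repeat $J=\lceil\log_{4/3}T\rceil$ times:
   - Run Vote($\rho$) with $\rho=\rho_-+x/2$ for $\lceil 8R/x\rceil$ steps. Abort the call if $\mathcal V$ becomes empty, or if the sum of $\rho-r_t$ over the call exceeds $R$.
   - If the call was not aborted, increase $\rho_-$ by $x/4$. In either case, replace $x$ by $3x/4$.
3. Run Vote($\rho_-$) for the remaining steps.

### C. Analysis

**Theorem 1.** *With probability at least $1-\delta$, the regret of PVOTE satisfies*

$$\Delta\le1056\,DS^4A^4\;\ell^{\frac3{S+2}}\;T^{\frac{S+1}{S+2}}\,\log T .$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *For all $S\ge2$, $A\ge3$, $D\ge S$, $K\ge6$ and $T\ge 2$,*

$$\Delta^*\ge\frac1{280}\min\Big\{\sqrt{KT},\ \frac1S\,T^{\frac S{S+1}}\Big\}.$$

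*This holds even if the learner knows $M$ and only $\phi^*$ is unknown.*

*Proof.* See Appendix B. ∎

*Remark.* For large $K$ we do not determine the exact exponent, which lies between $S/(S+1)$ and $(S+1)/(S+2)$. The factors in $S$, $A$ and $D$ are not optimized. The running time of PVOTE is polynomial in $K$, $A^S$ and $T$, so the improvement in $K$ is statistical only.

## IV. Comparison with Earlier Bounds

### A. Regret of UCB-MS for large classes

Fix $S\ge2$, $A\ge3$ and $D\ge S$, and let $K=\lceil T^\alpha\rceil$ for a constant $\alpha>0$. The table gives the exponent of $T$ in each bound on the expected regret, taking $\delta=1/T$.

| Range of $\alpha$ | UCB-MS [6] | PVOTE | Lower bound |
|---|---|---|---|
| $\alpha\le\frac{S-1}{S+1}$ | $\frac{1+\alpha}2$ | $\frac{S+1}{S+2}$ | $\frac{1+\alpha}2$ |
| $\frac{S-1}{S+1}<\alpha<1$ | $\frac{1+\alpha}2$ | $\frac{S+1}{S+2}$ | $\frac S{S+1}$ |
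| $\alpha\ge1$ | $1$ (trivial) | $\frac{S+1}{S+2}$ | $\frac S{S+1}$ |

In the first row, $\Delta^*$ equals $\sqrt{KT}$ up to logarithmic factors, as conjectured in [5]. For $\alpha>S/(S+2)$, PVOTE beats $\sqrt{KT}$ by a power of $T$. Theorem 2 also rules out any bound $\mathrm{poly}(S,A,D,\log K)\,T^{1-c}$ in which $c>0$ is independent of $S$.

### B. Our hard instance

The instance is a slowly advancing combination lock, in the spirit of [7], [10]. We add a jump action that keeps the diameter small but reveals nothing about $\phi^*$. Put

$$d=S-1,\qquad K_0=\min\{K,\lceil6T^{d/(d+2)}\rceil\},\qquad q=\lceil K_0^{1/d}\rceil,$$

$$\beta=\frac1{dq+1},\qquad \gamma=\min\Big\{\frac1{15}\sqrt{\frac{K_0}T},\ \frac\beta2\Big\}.$$

The states are $0,\dots,d$ and the actions are $0,1,2$. Any further action is a copy of action $2$.

Each observation is a pair $o_t=(z_t,j_t)$ of independent variables, drawn independently of all earlier observations, actions and rewards. The symbol $z_t$ equals $0$ with probability $\beta$, and each of $1,\dots,q$ with probability $d\beta$. The variable $j_t$ is uniform on the states.

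Choose $K_0$ distinct words $k\in\{1,\dots,q\}^d$. Each word defines a representation $\phi_k$, which starts in state $0$. The history also determines a *mode*, which is initially private. From state $i$, the representation $\phi_k$ moves by the first rule that applies:

1. If $a_t=2$, it moves to $j_{t+1}$, and the mode becomes public.
2. If $z_{t+1}=0$, it moves to $0$, and the mode becomes private.
3. If $a_t\neq i\bmod 2$, it moves to $0$.
4. If $i<d$ and $z_{t+1}$ equals the current key, it moves to $i+1$. The key is $k_{i+1}$ in private mode and $1$ in public mode.
5. Otherwise it stays at $i$.

In public mode, all the representations are in the same state.

In environment $k$, action $2$ pays $0$. The other actions pay a Bernoulli reward. Its mean is $\frac12+\gamma$ if $\phi_k(h_t)=d$ and $a_t=d\bmod2$, and $\frac12$ otherwise. We call a step of the first kind a *bonus step for $k$*.

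## V. Conclusion

For fixed $S$, $A$ and $D$, selecting among $K$ state representations costs $\sqrt{KT}$ regret, up to logarithms, as long as $K\le T^{(S-1)/(S+1)}$. For larger polynomial-size classes the cost levels off at $T^{1-1/(S+O(1))}$, which PVOTE attains by testing pairs of representations on a clock-augmented state space. The exact exponent in this regime remains open. So does the case of a fixed observation alphabet, since the alphabet in our hard instance grows with $K$.

## Appendix A: Proof of Theorem 1

We construct a near-optimal reference candidate in part A and collect the concentration bounds in part B. Part C shows that this candidate is always predictable. Part D shows that coalitions of predictable candidates rarely break up. Part E bounds the loss of one call of Vote, and part F sums over the calls.

We first record two consequences of $\tau<1$:

$$\sqrt{T\ell}\le\tau T,\qquad \frac\ell\zeta\,(Z+W)\le D\tau T. \tag{3}$$

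Both follow from $\ell^3/T=(\tau/(4A^4S^2))^{S+2}$. The first is immediate. For the second, use $W\le WD\Theta/\zeta$ to get

$$
\begin{aligned}
\frac{\ell(Z+W)}{\zeta DT}&\le48A^{2S+1}\sqrt{\frac{\ell^3}T}+1536\,A^{4S}(4S^2)^{S-1}\frac{\ell^2}{T\tau^{S+1}}\\
&\le\frac{48\,\tau}{256A^3}+\frac{1536\,\tau}{A^8(4S^2)^3}\ \le\ \tau .
\end{aligned}
$$

### A. A reference candidate

We use a version of the approximately homogeneous partitions of [16]. A partition of $\mathcal S^*$ is *$\eta$-stable* if

$$|r(s,a)-r(s',a)|\le\eta,\qquad |p(U|s,a)-p(U|s',a)|\le\eta$$

for all $s,s'$ in the same class, all actions $a$, and all unions $U$ of classes. We write $pw(s,a)=\sum_{s'}p(s'|s,a)w(s')$.

**Lemma 3.** *There are a policy $\pi^\circ$, a number $\bar\rho$ and a function $w:\mathcal S^*\to[0,D]$ with the following properties.*

1. *The policy $\pi^\circ$ is constant on each class of every $4S\tau$-stable partition.*
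2. *The function $g(s,a)=\bar\rho+w(s)-r(s,a)-pw(s,a)$ is nonnegative, and $g(s,\pi^\circ(s))\le8S^2D\tau$.*
3. *$\rho^*\le\bar\rho\le\rho^*+8S^2D\tau$.*

*Proof.* Let $\bar{\mathcal P}$ be the finest common coarsening of all $4S\tau$-stable partitions. Two states in one class of $\bar{\mathcal P}$ are joined by a chain of fewer than $S$ links, each lying within a class of one such partition. A union of classes of $\bar{\mathcal P}$ is a union of classes in each of these partitions. Hence $\bar{\mathcal P}$ is $4S^2\tau$-stable.

Form an MDP whose states are the classes $X$ of $\bar{\mathcal P}$. Its actions at $X$ are the pairs $(s,a)$ with $s\in X$, with reward $r(s,a)$ and transitions induced by $p(\cdot|s,a)$. It is communicating because $M$ is. Its average reward optimality equation therefore has a solution with a constant gain $\bar\rho\in[0,1]$ [17, Chapters 8–9]. Viewing the solution $w$ as a function on $\mathcal S^*$ that is constant on classes, we have

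$$\bar\rho+w(X)=\max_{s\in X,\,a}\{r(s,a)+pw(s,a)\}.$$

This gives $g\ge0$. In particular, $w(s_t)-t$ is a supermartingale under every policy. Following a fastest policy from $s$ to $s'$ and stopping on arrival gives $w(s)\ge w(s')-D$. After a shift, $0\le w\le D$.

Let $(s_X,a_X)$ attain the maximum, and put $\pi^\circ=a_X$ on $X$. Property 1 then holds. We have $g(s_X,a_X)=0$ and

$$pw(s,a)=\int_0^Dp(\{w>v\}|s,a)\,dv,$$

where each set $\{w>v\}$ is a union of classes. Stability gives $g(s,a_X)\le4S^2\tau(1+D)\le 8S^2D\tau$ for $s\in X$, which is property 2.

Averaging $g\ge0$ along an optimal policy gives $\rho^*\le\bar\rho$. Averaging $g$ along $\pi^\circ$ gives the other half of property 3. ∎

Extend $\pi^\circ$ arbitrarily to $\mathcal S$, and let $m^\circ=(\phi^*,\pi^\circ)$. Every step satisfies

$$\bar\rho-r_t=g(s_t,a_t)+w(s_{t+1})-w(s_t)+\xi_t, \tag{4}$$

where $\xi_t=r(s_t,a_t)-r_t+pw(s_t,a_t)-w(s_{t+1})$ is a martingale difference.

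### B. Concentration bounds

Fix one call of Vote, condition on its past, and number its steps from $1$. We analyse it as if it ran for $T$ steps or until $\mathcal V$ is empty, since Algorithm 2 only truncates this run.

Put $\omega^\circ_t=\omega_t$ if $t$ is a voting step and $m^\circ\in\mathcal C$ just after the vote. Put $\omega_t^\circ=0$ otherwise.

**Lemma 4.** *With probability at least $1-\delta/T$, the following hold throughout the call, for every pair $(\phi^*,\psi)$.*

- *(E1) For every nonempty cell $c=(s,y,n,a)$ and every $U$, both $|\hat r(c)-r(s,a)|$ and $|\hat p_{\phi^*}(U|c)-p(U|s,a)|$ are at most $\mathrm{rad}(c)$.*
- *(E2) If $(s,y)$ has occurred at $v\ge8\ell/\tau$ free steps, then at least $\tau v/2$ of them had $n_t=1$.*
- *(E3) If $(s,y,n)$ with $n\ge1$ has occurred $v\ge8A\ell$ times, then each action was played at least $v/(2A)$ times there.*
- *(E4) At most $2\tau T$ steps have $n_t=1$.*
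- *(E5) For every $u$, we have $\sum_{t\le u}\xi_t\ge-2D\sqrt{T\ell}$.*
- *(E6) For every interval $I$ of steps,*

$$\sum_{t\in I}\omega^\circ_t\big(\xi_t+D(\mathbb 1\{n_{t+1}=1\}-\tau)\big)\le3WD\sqrt{T\ell}.$$

*Proof.* Whether step $t$ belongs to a cell is decided before $(r_t,s_{t+1})$ is drawn. The outcomes at successive visits are therefore independent, with the law that $M$ assigns to $(s,a)$. By Hoeffding's inequality, one statistic in (E1) fails at one sample size with probability at most $2e^{-2\ell}\le e^{-\ell}$.

The clock and the probing actions use fresh randomness drawn after $h_t$. By the multiplicative Chernoff bound, one instance of (E2) or (E3) fails at one value of $v$ with probability at most $e^{-\ell}$.

For (E4)–(E6) we use the Azuma–Hoeffding inequality, together with (3) in the case of (E4). The increments have conditional ranges of length at most $1$, $2D$ and $3WD$ respectively. In (E6) they are centred, because the step after a voting step is free. Each instance fails with probability at most $e^{-2\ell}$.

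The total number of instances is at most $KT^2\big(S^3A(2^S+3)+3\big)\le(8A)^SKT^2$. A union bound finishes the proof. ∎

In parts C–E we assume (E1)–(E6). By (E1) and the triangle inequality, $\phi^*$ is always plausible.

### C. The reference candidate is predictable

The next lemma is where the period index is used. It shows that a plausible representation cannot often confuse two true states that $\pi^\circ$ treats differently.

**Lemma 5.** *The candidate $m^\circ$ is predictable after every step.*

*Proof.* Fix a time and a representation $\psi$ that is plausible at that time. Let $N(s,y,n)$ count the completed steps at which the augmented state of $(\phi^*,\psi)$ was $(s,y,n)$. Define the thresholds

$$\theta_n=\frac{8A\ell}{\tau^2}\Big(\frac{4AS^2}\tau\Big)^{S-1-n},\qquad n=1,\dots,S.$$

Let $G_n$ be the bipartite graph between true states and $\psi$-states in which $(s,y)$ is an edge if $N(s,y,i)\ge\theta_i$ for some $1\le i\le n$. Its connected components induce a partition $\mathcal P_n$ of $\mathcal S^*$. These partitions become coarser as $n$ grows.

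We claim that $\pi^\circ$ is constant on each class of $\mathcal P_1$. This is clear if all classes are singletons. Otherwise $\mathcal P_1$ has at most $S-1$ classes, so $\mathcal P_n=\mathcal P_{n+1}$ for some $n\le S-1$. By Lemma 3, it suffices to show that this $\mathcal P_n$ is $4S\tau$-stable.

Let $U$ be a union of its classes, and let $U'$ be the set of neighbours of $U$ in $G_{n+1}$. Since $U$ is also a union of classes of $\mathcal P_{n+1}$,

$$s\in U\iff y\in U'\qquad\text{for every edge }(s,y)\text{ of }G_{n+1}. \tag{5}$$

Take an edge $(s,y)$ of $G_n$, an index $i\le n$ with $N(s,y,i)\ge\theta_i$, and an action $a$. By (E3), the cell $c=(s,y,i,a)$ satisfies

$$|c|\ge\frac{\theta_i}{2A}\ge\frac{4\ell}{\tau^2},\qquad\text{so that}\qquad \mathrm{rad}(c)\le\frac\tau2.$$

Each step of $c$ is followed by a step with period index $i+1$. A pair that is not an edge of $G_{n+1}$ has occurred with that index at fewer than $\theta_{i+1}$ completed steps. Allowing for one successor that is not yet completed, at most $S^2\theta_{i+1}+1$ steps of $c$ lead to a non-edge. By (5),

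$$|\hat p_{\phi^*}(U|c)-\hat p_\psi(U'|c)|\le\frac{S^2\theta_{i+1}+1}{|c|}\le\frac\tau2+\frac{\tau^2}{4\ell}\le\tau .$$

Together with (E1), this gives

$$|p(U|s,a)-\hat p_\psi(U'|c)|\le\frac{3\tau}2,\qquad|r(s,a)-\hat r(c)|\le\frac\tau2. \tag{6}$$

Now let $(s,y)$ and $(s',y)$ be two edges of $G_n$, with cells $c$ and $c'$ for the same action $a$. These sets of steps are also cells of $(\psi,\phi^*)$, and they share their $\psi$-state. Since $\psi$ is plausible, (1) shows that their values of $\hat p_\psi(U'|\cdot)$ differ by at most $\tau$, as do their values of $\hat r$. With (6), we obtain

$$|p(U|s,a)-p(U|s',a)|\le4\tau,\qquad|r(s,a)-r(s',a)|\le2\tau .$$

Any two states in a class of $\mathcal P_n$ are joined by fewer than $S$ such links. So $\mathcal P_n$ is $4S\tau$-stable, and the claim follows.

Define $f(y)=\pi^\circ(s)$ for any neighbour $s$ of $y$ in $G_1$, and define $f(y)$ arbitrarily if there is none. By the claim, $f$ is well defined.

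If $m^\circ(h_t)\ne f(\psi(h_t))$, then $(s,y)=(s_t,\psi(h_t))$ is not an edge of $G_1$, so $N(s,y,1)<\theta_1$. By (E2), such a pair has occurred at fewer than $2\theta_1/\tau$ free steps. Every voting step is free, so the count in (2) is at most $2S^2\theta_1/\tau=\Theta$. ∎

### D. Bounding the number of episodes

**Lemma 6.** *Every epoch contains at most $2\Theta/\zeta$ episodes.*

*Proof.* Consider a time $u$ at which step 4 starts a new episode within the epoch. Fewer than $\zeta|\mathcal V|$ candidates are flagged at that time.

Since $\phi^*$ is plausible, each unflagged $m$ has a map $f_m$ such that $m(h_t)\neq f_m(s_t)$ at no more than $\Theta$ voting steps $t\le u$. We call these steps the *mismatches* of $m$.

Fix an episode of this epoch that has ended by time $u$. Call $m$ *bad* if it is flagged by time $u$ or has a mismatch in this episode, and *good* otherwise. Suppose that the number $B$ of bad candidates is at most $2\zeta|\mathcal V|$.

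During the episode, let $j$ be the number of distinct true states seen so far at its voting steps. Let $b$ be the number of bad candidates outside $\mathcal C$. We show by induction that

$$|\mathcal C|+b\ge A^{-j}|\mathcal V|. \tag{7}$$

At the start of the episode, only flagged candidates lie outside $\mathcal C$, so (7) holds with equality. There are three kinds of update.

- Flagging removes only bad candidates and leaves $|\mathcal C|+b$ unchanged.
- A vote at a new true state retains at least a fraction $1/A$ of $\mathcal C$, does not decrease $b$, and increases $j$ by one.
- At a repeated true state, all good members of $\mathcal C$ recommend the action played at the previous vote in that state. By (7) there are at least $A^{-S}|\mathcal V|-B\ge6\zeta|\mathcal V|>B$ of them, so they win. Only bad candidates leave, and $|\mathcal C|+b$ is unchanged.

This proves (7). It follows that $|\mathcal C|\ge6\zeta|\mathcal V|$ throughout, which contradicts the fact that the episode ended with $|\mathcal C|<4\zeta|\mathcal V|$.

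Hence $B>2\zeta|\mathcal V|$, so more than $\zeta|\mathcal V|$ unflagged candidates have a mismatch in the episode. There are at most $\Theta|\mathcal V|$ mismatches in total. Therefore at most $\Theta/\zeta$ episodes of the epoch have ended by time $u$, and the epoch has at most $\Theta/\zeta+1\le2\Theta/\zeta$ episodes. ∎

### E. Calls with $\rho\le\rho^*$

**Lemma 7.** *If $\rho\le\rho^*$, then $m^\circ$ is never flagged, and $\sum_{t\le u}(\rho-r_t)\le R$ for every $u\le T$.*

*Proof.* **1) Bounding the score of $m^\circ$.** If $\omega_t^\circ>0$, then $a_t=\pi^\circ(s_t)$. Lemma 3, equation (4) and $\varepsilon\ge8S^2D\tau+D\tau$ give

$$\rho-\varepsilon-r_t\le w(s_{t+1})-w(s_t)+\xi_t-D\tau. \tag{8}$$

Let $I$ be the elapsed part of an epoch. Split the steps of $I$ with $\omega_t^\circ>0$ into maximal runs of consecutive steps within a single episode. On a run $[e,e']$ the coalition only shrinks, so $\omega^\circ_t$ is nondecreasing. Summation by parts and $0\le w\le D$ give

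$$\sum_{t=e}^{e'}\omega_t^\circ\big(w(s_{t+1})-w(s_t)\big)\le\omega^\circ_{e'}\,w(s_{e'+1})\le\omega^\circ_{e'}D .$$

A candidate cannot rejoin the coalition within an episode. So if a run is not the last one of its episode, it was interrupted by a probe, and $n_{e'+1}=1$. The last runs contribute at most $WD$ each. By Lemma 6,

$$\sum_{t\in I}\omega_t^\circ\big(w(s_{t+1})-w(s_t)\big)\le D\sum_{t\in I}\omega_t^\circ\,\mathbb 1\{n_{t+1}=1\}+\frac{2WD\Theta}\zeta .$$

Combining this with (8) and (E6) yields $Y_{m^\circ}\le Z$. Together with Lemma 5, this shows that $m^\circ$ is never flagged.

**2) Bounding the loss.** A score is at most $Z$ before its last update, and an update adds at most $W$. Thus $Y_m\le Z+W$ for every $m$ at all times. By the choice of $\omega_t$,

$$\sum_{t\in I:\ n_t=0}(\rho-\varepsilon-r_t)=\frac1{|\mathcal V|}\sum_{m\in\mathcal V}Y_m\le Z+W .$$

Each completed epoch multiplies $|\mathcal V|$ by at most $1-\zeta$, and $m^\circ$ always remains. The number of epochs is therefore at most $1+\log(KA^S)/\zeta\le\ell/\zeta$.

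By (E4) there are at most $2S\tau T$ probing steps, each contributing at most $1$. Using (3),

$$\sum_{t\le u}(\rho-r_t)\le\varepsilon T+D\tau T+2S\tau T\le R. \qquad\blacksquare$$

### F. Completing the proof

There are at most $T$ calls, so with probability at least $1-\delta$ the conclusions of Lemma 4 hold in all of them. In every call, whatever its target, (4), (E5), (3) and Lemma 3 give

$$\sum_{t\le u}(r_t-\rho^*)\le8S^2D\tau T+D+2D\sqrt{T\ell}\le R. \tag{9}$$

We check that $\rho^*\in[\rho_-,\rho_-+x]\subseteq[0,1]$ throughout Algorithm 2. This holds initially, and each new interval is contained in the previous one. If a call is aborted, Lemma 7 gives $\rho^*<\rho_-+x/2$. If a call completes its $L=\lceil8R/x\rceil$ steps, then by (9)

$$L\rho-R\le\sum_tr_t\le L\rho^*+R,$$

so $\rho^*\ge\rho-x/4=\rho_-+x/4$. In both cases the updated interval contains $\rho^*$.

Each of the first $J$ calls has $\rho^*-\rho\le x/2$ and $\sum_t(\rho-r_t)\le R+1$. Its regret is therefore at most $Lx/2+R+1\le6R$. The last call has $0\le\rho^*-\rho_-\le1/T$, so by Lemma 7 its regret is at most $R+1$.

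Finally, $\tau<1$ forces $\log T\ge4$, and hence $J+1\le4\log T$. We conclude that

$$\Delta\le24R\log T=1056\,DS^4A^4\,\ell^{\frac3{S+2}}\,T^{\frac{S+1}{S+2}}\log T. \qquad\blacksquare$$

## Appendix B: Proof of Theorem 2

We use the instance of Section IV-B. Part A checks that it is admissible, and part B shows that a step can test at most one word. Part C applies the change of measure argument for bandits from [15].

### A. The induced MDP

Every key appears with the same probability $d\beta$. The transition probabilities of $\phi_k$ therefore depend on neither the mode nor $k$. So $\phi_k$ is Markov in environment $k$, and all environments induce the same MDP $M$.

Repeating action $2$ reaches any given state in expected time $S$. The diameter is thus at most $S\le D$.

Consider the policy that plays $i\bmod2$ in state $i$, and let $Q_i$ be its stationary probability of $\{i,\dots,d\}$. Balancing the flows into and out of this set gives $d\beta(Q_{i-1}-Q_i)=\beta Q_i$ for $1\le i\le d$. Hence $Q_d=(d/(d+1))^d\ge1/e$, and

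$$\rho^*\ge\frac12+\frac\gamma e. \tag{10}$$

### B. Private and public steps

Let $N_k$ be the number of bonus steps for $k$ taken in private mode.

**Lemma 8.** *On every trajectory, $\sum_kN_k\le T$.*

*Proof.* Suppose that $t$ is a private bonus step for $k$. When the current private stretch began, $\phi_k$ was in state $0$, and action $2$ has not been played since. Let $t_1<\dots<t_d\le t$ be the times at which $\phi_k$ entered the states $1,\dots,d$ after its last visit to $0$.

The action at time $t_1-1$ was $0$. For $i<d$, the action was $i\bmod2$ throughout $[t_i,t_{i+1})$. It was $d\bmod 2$ throughout $[t_d,t]$. So $t_1,\dots,t_d$ are the last $d$ times $u\le t$ with $a_u\ne a_{u-1}$.

Since $k_i=z_{t_i}$ for every $i$, the word $k$ is determined by $(h_t,a_t)$. Each step therefore counts towards at most one $N_k$. ∎

Let $F$ be the number of times action $2$ is played, and let $X$ be the number of public steps. If step $t$ is public and $u<t$ is the last time action $2$ was played, then $z_{u+2},\dots,z_t$ are all nonzero. These symbols are independent of $a_u$, so in environment $k$

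$$\mathbb E_k[X]\le\sum_{u=1}^T\mathbb P_k(a_u=2)\sum_{t>u}(1-\beta)^{t-u-1}\le\frac{\mathbb E_k[F]}\beta .$$

The expected total reward is at most $T/2-\mathbb E_k[F]/2+\gamma\,\mathbb E_k[N_k+X]$. Since $\gamma\le\beta/2$, the public bonuses do not exceed the cost of the jumps. With (10),

$$\mathbb E_k[\Delta]\ge\gamma\Big(\frac Te-\mathbb E_k[N_k]\Big). \tag{11}$$

### C. Completing the proof

Let $\mathbb P_0$ be the law of the trajectory in a reference environment that pays the bonus at public steps only. It does not depend on $k$, because all representations agree in public mode. It differs from environment $k$ only at the private bonus steps for $k$.

Since $\gamma\le1/4$, the chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_k)=-\tfrac12\log(1-4\gamma^2)\,\mathbb E_0[N_k]\le4\gamma^2\,\mathbb E_0[N_k].$$

By Pinsker's inequality, $\mathbb E_k[N_k]\le\mathbb E_0[N_k]+\gamma T\sqrt{2\,\mathbb E_0[N_k]}$. We average over $k$, using Lemma 8, Jensen's inequality and $K_0\ge6$:

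$$\frac1{K_0}\sum_k\mathbb E_k[N_k]\le\frac T{K_0}+\gamma T\sqrt{\frac{2T}{K_0}}\le\Big(\frac16+\frac{\sqrt2}{15}\Big)T\le\Big(\frac1e-\frac1{10}\Big)T .$$

By (11), some environment has expected regret at least $\gamma T/10$.

It remains to bound $\gamma$ from below. We have $K_0\le7T^{d/(d+2)}$ and $d+2=S+1$, so $q\le2K_0^{1/d}\le14\,T^{1/(S+1)}$. Hence

$$\frac\beta2\ge\frac1{2Sq}\ge\frac{T^{-1/(S+1)}}{28S},\qquad\sqrt{\frac{K_0}T}\ge\min\Big\{\sqrt{\frac KT},\ T^{-1/(S+1)}\Big\}.$$

Therefore

$$\Delta^*\ge\frac{\gamma T}{10}\ge\frac1{280}\min\Big\{\sqrt{KT},\ \frac1S\,T^{\frac S{S+1}}\Big\}. \qquad\blacksquare$$
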